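# Mono-Partite Matching Without Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In the rank-1 mono-partite matching bandit, $2L$ players are paired at each iteration, and the couple $\{i,j\}$ plays with probability $\theta_i\theta_j$. Rodet and Gaudel (2022) learn the best matching by moving a leader on a graph of ordered matchings, guided by statistics on all couples. We ask what is lost when these statistics are removed, so that the ordered matching is the only memory and consecutive couples are rearranged according to their last results.

First, we give a rule that loses at most **half a game per iteration** in the long run, for every $L$ and all positive rates. Its regret is at most $(1+\varepsilon)T/2+O(L^2/\varepsilon)$ when the rates are bounded away from zero. The constant $1/2$ is optimal among local rules that read one result per decision. Secondly, we determine the optimal loss over all local rules in large populations. When the rates fill an interval $[\alpha,\beta]\subset(0,1)$, it converges to $\int_\alpha^\beta s(1-s^2)\,ds$, whatever their density.

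## 1. Introduction

A gaming platform pairs its players repeatedly, and a game takes place only if both members of a couple accept it. The platform should pair players of similar reliability, but it only sees which games were played.

Rodet and Gaudel (2022) organize this problem around *ordered matchings*, in which the couples are listed from best to worst. They show that, when the optimal couples are strictly separated, any suboptimal such list is improved by exchanging two players between consecutive couples. Their algorithm finds these exchanges from counters attached to all possible couples.

The order of the couples is itself a record of the past. This suggests a question: *can the ordered matching do the learning alone, with no counter and no clock?* A learner of this kind keeps reacting to noise, so the quantity of interest is the number of games it loses per iteration. One might expect this number to grow with $L$.

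We first show that it does not. Our rule, LADDER, reshuffles the four players of two consecutive couples whenever the lower couple has just played. It loses at most half a game per iteration in total, with no assumption on gaps or ties. Heuristically, a player is misplaced by about $\sqrt L$ levels, so partners differ by about $1/\sqrt L$, and each of the $L$ couples loses the square of this difference.

Secondly, we prove a lower bound for every local rule, with its exact constant. It shows that the analysis of LADDER is tight. It also identifies the best possible loss in large populations, which a second rule, UPSET, attains.

Section 2 gives the setting and Section 3 the related work. Section 4 defines local rules and proves two identities. Section 5 presents both rules, and Section 6 analyzes them.

## 2. Setting

Write $[n]=\{1,\dots,n\}$. An instance is a vector of *rates* $\theta\in(0,1]^{2L}$, with $L\ge2$. We number the players so that $\theta_1\ge\dots\ge\theta_{2L}$. The learner knows neither the rates nor this order.

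At each iteration, the learner submits a partition of $[2L]$ into couples. Each couple $\{i,j\}$ plays independently with probability $\theta_i\theta_j$, and the learner sees which couples played.

The matching $\{\{2k-1,2k\}:k\in[L]\}$ maximizes the expected number of games (Sentenac et al., 2021). The *gap* of a matching is its shortfall from this maximum. The regret $R(T)$ is the expected sum of the gaps over $T$ iterations. Writing $2\theta_i\theta_j=\theta_i^2+\theta_j^2-(\theta_i-\theta_j)^2$ gives the following formula.

**Lemma 1 (Gap of a matching).** The gap of a matching $\mathbf a$ is
$$\frac12\sum_{\{i,j\}\in\mathbf a}(\theta_i-\theta_j)^2-\frac12\sum_{k=1}^L(\theta_{2k-1}-\theta_{2k})^2 .$$

## 3. Related Work

Sentenac et al. (2021) obtain a regret of $O(L\log L\,\log T/\Delta)$ for this problem, where $\Delta$ is the smallest positive gap. Rodet and Gaudel (2022) adapt GRAB (Gauthier et al., 2021) and state a bound without the factor $\log L$. Both papers compare two players through a common partner, and LADDER can be seen as a memoryless form of that idea. Their algorithms have sublinear regret, but they store statistics whose precision grows with $T$. Johari et al. (2018) and Eichhorn et al. (2022) study repeated pairing with binary types, again with access to the history.

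Bandits with finite memory go back to Robbins (1956) and Cover and Hellman (1970). We know of no earlier upper or lower bound for memoryless learners in matching bandits.

### 3.1. Self-Organizing Lists

The closest results concern lists. The transposition rule moves a requested item one place forward, and it is reversible with a product-form stationary law (Rivest, 1976). Coester (2026) proved that its stationary cost is at most $\mathrm{OPT}+1$. Mizgerd (2026) proved that it reaches $\mathrm{OPT}+O(1)$ after polynomially many requests.

We borrow from this literature the model of a memoryless rule, the form of the stationary law, and the aim of an additive guarantee. Its theorems do not apply here, because only products of two rates are observed and the cost depends on who shares a level. Those two papers also analyze one rule, whereas we optimize over a class of rules.

Our finite-time proof deduces local equilibrium from entropy dissipation, an idea of Guo, Papanicolaou and Varadhan (1988). The quadratic functional in our lower bound is in the spirit of the interaction potential of Glimm (1965).

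## 4. Methodology

An *ordered matching* is a list $\sigma=(\sigma_1,\dots,\sigma_L)$ of disjoint couples, where $\sigma_k$ occupies *level* $k$. We denote by $\rho_k$, $M_k$ and $D_k$ the product, the mean and the absolute difference of the two rates at level $k$.

*Boundary* $k\in[L-1]$ separates the upper couple $\sigma_k$, with rates $a,b$, from the lower couple $\sigma_{k+1}$, with rates $c,d$. Let $J_k$ be the smallest interval containing these four rates, let $w_k$ be its length, and set
$$z_k=a+b-c-d,\qquad s_k=(a+b+c+d)/4 .$$
Then $w_k\le D_k+D_{k+1}+|z_k|$, and
$$\rho_k=s_k^2+\tfrac12s_kz_k+O(w_k^2),\qquad \rho_{k+1}=s_k^2-\tfrac12s_kz_k+O(w_k^2).\tag{1}$$

Two moves are available at a boundary. An *exchange* picks one player uniformly in each couple and switches them, which follows an edge of the graph of Rodet and Gaudel. A *swap* switches the levels of the two couples.

A **local rule** is a table of probabilities $(p_{uv},q_{uv})_{u,v\in\{0,1\}}$ with $p_{uv}+q_{uv}\le1$. When the upper and lower results are $u$ and $v$, where $1$ means that the game was played, the rule exchanges with probability $p_{uv}$ and swaps with probability $q_{uv}$. It is a **one-bit rule** if the table depends on only one of $u,v$.

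> **Algorithm 1: running a local rule**
>
> Start from any ordered matching $\sigma$. At each iteration:
> 1. Submit the couples of $\sigma$ and observe their results.
> 2. Toss a fair coin to activate either all odd or all even boundaries.
> 3. Apply the rule independently at each active boundary.

This is a finite Markov chain. The **loss** of the rule is
$$\Lambda=\max_{\text{initial state}}\ \lim_{T\to\infty}R(T)/T,$$
which is the largest expected gap under a stationary law.

The probability that a given player crosses an active boundary is $r_{uv}=p_{uv}/2+q_{uv}$. We write $p(x,y)$ and $r(x,y)$ for the means of $p_{uv}$ and $r_{uv}$ when $u,v$ are independent Bernoulli variables of means $x,y$. Finally, set
$$\bar r(s)=r(s^2,s^2),\qquad \gamma=r_{01}-r_{10}.$$
On the diagonal $x=y$, we have $\partial_yr-\partial_xr=\gamma$.

The following assumption is used for the results on large populations. The guarantee for LADDER does not need it.

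**Assumption 1 (Regular population).** There is one instance for each $L$, and there are constants $0<\alpha<\beta<1$ and $\Gamma\ge1$ such that $\theta_1=\beta$, $\theta_{2L}=\alpha$, and $\frac1{\Gamma L}\le\theta_i-\theta_{i+1}\le\frac\Gamma L$ for all $i<2L$.

The first identity bounds the mismatch inside a couple by a quantity that telescopes along the levels.

**Lemma 2 (Four players).** Let $Q$ be a set of four players whose rates lie in $[m,1]$ and span an interval of length $w$. Let $\pi_Q$ be the law on their six arrangements into an upper and a lower couple that is proportional to $\rho_{\rm up}$. Then
$$\mathbb E_{\pi_Q}[\rho_{\rm up}-\rho_{\rm low}]\ \ge\ \max\Big(\mathbb E_{\pi_Q}[D_{\rm low}^2],\ \frac{mw^2}{6}\Big).$$

*Proof.* Let $Z$ be the sum of the six products, and let $\sum'$ run over the three splittings of $Q$ into two couples. Then
$$Z\,\mathbb E[\rho_{\rm up}-\rho_{\rm low}]={\sum}'(ab-cd)^2,\qquad Z\,\mathbb E[D_{\rm low}^2]={\sum}'\big[ab(c-d)^2+cd(a-b)^2\big].$$
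Let $\Sigma_{22}$ be the sum of the six monomials of type $a^2b^2$, and $\Sigma_{211}$ the sum of the twelve of type $a^2bc$. The two sums above equal $\Sigma_{22}-6abcd$ and $\Sigma_{211}-12abcd$. Their difference is
$$\Sigma_{22}-\Sigma_{211}+6abcd=\tfrac12{\sum}'(a-b)^2(c-d)^2\ge0 .$$
For the second bound, order the rates as $a\ge b\ge c\ge d$. Then $ab-cd\ge bw$ and $Z\le6ab$, so the expectation is at least $bw^2/(6a)\ge mw^2/6$. ∎

The second identity holds for every rule. For a symmetric function $G$, define at boundary $k$
$$\mathcal D_kG=G(a,b)+G(c,d)-\tfrac12\big[G(a,c)+G(a,d)+G(b,c)+G(b,d)\big].$$

**Lemma 3 (Balance of exchanges).** Under any stationary law,
$$\sum_{k<L}\mathbb E\big[p(\rho_k,\rho_{k+1})\,\mathcal D_kG\big]=0 .$$
For $G(a,b)=(a-b)^2$, we have $\mathcal D_kG=\frac12(D_k^2+D_{k+1}^2-z_k^2)$.

*Proof.* The sum of $G$ over all couples has zero expected change. A swap leaves it unchanged, and an exchange at boundary $k$ lowers it by $\mathcal D_kG$ on average. For the last claim, the four cross differences are $\frac12(z_k\pm D_k\pm D_{k+1})$. ∎

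## 5. LADDER and UPSET Algorithms

> **LADDER.** If the lower couple played, rearrange the four players uniformly at random over the two levels. Otherwise do nothing.

This is the one-bit rule $p_{u1}=2/3$, $q_{u1}=1/6$, $p_{u0}=q_{u0}=0$.

> **UPSET.** Take $q_{01}=1/2$, all other $q_{uv}=0$, and $p_{uv}=\eta_L$ for all $u,v$.

Under UPSET, a couple overtakes the one above only when it plays and that one does not. Exchanges are rare and ignore the results. The number $\eta_L>0$ depends only on $L$ and is fixed in Section 6.3.

**Remark 1 (Complexity).** An iteration takes $O(L)$ operations, and each decision involves four players. LADDER has no parameter and does not need to know $T$.

## 6. Theoretical Analysis

We state the three theorems before proving them.

**Theorem 1 (Upper bound on the regret of LADDER).** Take any instance and let $m=\theta_{2L}$. From any initial state, for all $T$ and all $\varepsilon\in(0,1]$, LADDER satisfies
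$$R(T)\le(1+\varepsilon)\,\frac{\theta_1^2-m^2}{2}\,T+\frac{61\,L^2\big(1+\log(1/m)\big)}{\varepsilon\,m^3}.$$
In particular, $\Lambda\le(\theta_1^2-\theta_{2L}^2)/2<1/2$.

**Theorem 2 (Lower bound for local rules).** Under Assumption 1, choose any local rule for each $L$, possibly with knowledge of the instance. Then
$$\liminf_{L\to\infty}\Lambda\ \ge\ \int_\alpha^\beta s(1-s^2)\,ds .$$
If these are one-bit rules, then
$$\liminf_{L\to\infty}\Lambda\ \ge\ \min\Big(\frac{\beta^2-\alpha^2}2,\ \int_\alpha^\beta\frac{1-s^2}{s}\,ds\Big).$$
For LADDER, $\Lambda\to(\beta^2-\alpha^2)/2$.

**Theorem 3 (Optimality of UPSET).** Under Assumption 1, the loss of UPSET converges to $\int_\alpha^\beta s(1-s^2)\,ds$.

Taking evenly spaced rates, and letting $\alpha\to0$ and $\beta\to1$, Theorems 1 and 2 give
$$\lim_{L\to\infty}\ \inf_{\text{one-bit rules}}\ \sup_\theta\Lambda=\frac12 .$$
In the same limit of $\alpha$ and $\beta$, the optimal loss given by Theorems 2 and 3 tends to $1/4$.

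The proofs rest on three observations. (1) Under LADDER, any departure from the law of Lemma 2 consumes relative entropy, of which there is only $O(L^2)$. (2) Under any rule, random moves scatter players of similar rates, and the drift that regroups them is proportional to $\sum_kz_k^2$, which Lemma 3 ties to the loss. (3) Under UPSET, the order of the couples reaches an explicit equilibrium between two exchanges.

### 6.1. Regret of LADDER

Let $\pi(\sigma)\propto\prod_k\rho_k^{-k}$ and $Q_k=\sigma_k\cup\sigma_{k+1}$. For a law $\nu$ on ordered matchings, set
$$\kappa_k(\nu)=\mathbb E_\nu\,\mathrm{KL}\big(\mathrm{law}(\sigma_k,\sigma_{k+1}\mid Q_k)\,\big\|\,\pi_{Q_k}\big).$$

**Lemma 4 (Entropy dissipation).** If one iteration of LADDER maps $\nu$ to $\nu'$, then
$$\mathrm{KL}(\nu\|\pi)-\mathrm{KL}(\nu'\|\pi)\ge\frac{m^2}2\sum_{k<L}\kappa_k(\nu).$$

*Proof.* Let $P_Q$ be the kernel of LADDER on the six arrangements of $Q$. Each move to another arrangement has probability $\rho_{\rm low}/6$. By the rank-1 property, $\rho_{\rm up}\rho_{\rm low}=abcd$ does not depend on the arrangement, so $P_Q$ is reversible for $\pi_Q$.

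All entries of $P_Q$ are at least $m^2/6$. It is therefore a mixture of the uniform kernel, with weight $m^2$, and of another Markov kernel. Joint convexity and data processing give, for every law $\lambda$,
$$\mathrm{KL}(\lambda P_Q\|\pi_Q)\le(1-m^2)\,\mathrm{KL}(\lambda\|\pi_Q).\tag{2}$$

Now fix the parity of the active boundaries, and let $P$ be the corresponding kernel. Since $\rho_k^{-k}\rho_{k+1}^{-k-1}=(abcd)^{-k-1}\rho_k$, the law $\pi$ conditioned on the active sets $Q_k$ and on the untouched levels is the product of the $\pi_{Q_k}$. The kernel $P$ is the product of the $P_{Q_k}$, so it is reversible for $\pi$. For $X\sim\nu$ and $Y\sim P(X,\cdot)$, Bayes' formula then gives
$$\mathrm{KL}(\nu\|\pi)-\mathrm{KL}(\nu P\|\pi)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X\mid Y)\,\|\,P(Y,\cdot)\big).\tag{3}$$

Let $X^k,Y^k$ be the restrictions to levels $k,k+1$. Relative entropy with respect to a product law is at least the sum of the marginal relative entropies. Together with convexity, this bounds the right side of (3) below by
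$$\sum_{k\text{ active}}\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X^k\mid Y^k)\,\|\,P_{Q_k}(Y^k,\cdot)\big).$$
Apply identity (3) to $P_{Q_k}$, conditionally on $Q_k$, and then use (2). The $k$-th term is at least $m^2\kappa_k(\nu)$. Averaging over both parities and using convexity once more concludes the proof. ∎

*Proof of Theorem 1.* Set $\phi_k=D_{k+1}^2-(1+\varepsilon)(\rho_k-\rho_{k+1})$. Since $(a-b)^2+ab\le\max(a,b)^2$,
$$\sum_{k=1}^LD_k^2=D_1^2+(1+\varepsilon)(\rho_1-\rho_L)+\sum_{k<L}\phi_k\le(1+\varepsilon)(\theta_1^2-m^2)+\sum_{k<L}\phi_k.\tag{4}$$

Condition on $Q_k=Q$, which fixes $w_k=w$. Lemma 2 gives $\mathbb E_{\pi_Q}\phi_k\le-\varepsilon mw^2/6$. Moreover, $0\le D_{k+1}^2\le w$ and $|\rho_k-\rho_{k+1}|\le2w$, so $\phi_k$ ranges over an interval of length at most $9w$. By Pinsker's inequality, every law $\lambda$ on the arrangements of $Q$ satisfies
$$\mathbb E_\lambda\phi_k\le-\frac{\varepsilon mw^2}6+9w\sqrt{\frac{\mathrm{KL}(\lambda\|\pi_Q)}2}\le\frac{61}{\varepsilon m}\,\mathrm{KL}(\lambda\|\pi_Q),$$
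where the last step maximizes over $w$.

Let $H_t$ be the relative entropy, with respect to $\pi$, of the law of the state at iteration $t$. By Lemma 1, (4) and Lemma 4, the expected gap at iteration $t$ is at most
$$(1+\varepsilon)\frac{\theta_1^2-m^2}2+\frac{61}{\varepsilon m^3}(H_t-H_{t+1}).$$

It remains to bound $H_1$. There are at most $L^{2L}\le e^{L^2}$ states. Between two states, the upward and the downward displacements of the players have the same total, which is at most $L^2$. Their probabilities under $\pi$ thus differ by a factor of at most $m^{-L^2}$. Hence $H_1\le L^2(1+\log(1/m))$, and summing over $t$ gives the regret bound. Letting $T\to\infty$ and then $\varepsilon\to0$ bounds $\Lambda$. ∎

**Remark 2 (Changing rates).** Suppose the rates follow a fixed sequence $\theta(t)\in[m,1]^{2L}$, and set $v_t=\sum_i|\log(\theta_i(t+1)/\theta_i(t))|$. Updating $\pi$ raises the relative entropy by at most $Lv_t$. The same proof therefore bounds the regret of LADDER against the best matching of each iteration by
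$$(1+\varepsilon)\frac T2+\frac{61}{\varepsilon m^3}\Big(L^2\big(1+\log\tfrac1m\big)+L\sum_{t<T}v_t\Big).$$

### 6.2. Lower Bound

**Lemma 5 (Loss of a general rule).** Under Assumption 1, choose a local rule for each $L$. Let $f\ge0$ be a continuous function such that all these rules satisfy $\bar r(s)\ge|\gamma|\,s f(s)$ on $[\alpha,\beta]$. Then $\liminf\Lambda\ge\int_\alpha^\beta f$.

*Proof.* Pass to a subsequence along which $\Lambda$ tends to its lower limit, which we may assume finite. A rule with $p\equiv0$ never changes the matching, and it loses $\Omega(L)$ when started from the couples $\{i,i+L\}$. So $p\not\equiv0$ for large $L$. We take expectations under a stationary law attaining $\Lambda$. By Lemma 1,
$$\sum_k\mathbb ED_k^2=2\Lambda+O(1/L).$$

Divide $p(\cdot,\cdot)$ by $\max p_{uv}$, and divide $r(\cdot,\cdot)$, $\bar r$ and $\gamma$ by $r_*=\max r_{uv}$. This affects neither the hypothesis nor Lemma 3. On $[\alpha^2,\beta^2]^2$, the normalized functions $p$ and $r$ have bounded derivatives and take values in $[\min(\alpha^2,1-\beta^2)^2,1]$.

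Fix a nonzero Lipschitz function $\omega$ with compact support in $(\alpha,\beta)$ and $0\le\omega(s)\le1/s$. Let $\delta>0$ be small. Constants below do not depend on $L$, $\delta$ or the rule. We write $o(1)$ for a quantity $x$ such that $\lim_{\delta\to0}\limsup_L|x|=0$.

**Step 1: a negligible error term.** Lemma 3 with $G=(a-b)^2$ gives $\sum_k\mathbb Ez_k^2=O(1)$. Hence
$$\sum_k\mathbb Ew_k^2=O(1),\qquad\sum_k\mathbb Ew_k=O(\sqrt L).$$
Consider the expectation of the measure on $[0,1]$ that puts mass $w_k^2$ at each point $w_k$. Its total mass is bounded, so it converges weakly along a further subsequence. The function $\min(w/\delta,\delta/w)$, extended by $0$ at $0$, is continuous, is at most $1$, and tends pointwise to $0$ as $\delta\to0$. By dominated convergence,
$$e_k:=\min(w_k^3/\delta,\ \delta w_k)\quad\text{satisfies}\quad\sum_k\mathbb Ee_k=o(1).\tag{5}$$

Apply Lemma 3 to $G(a,b)=\min((a-b)^2,\delta^2)/p(ab,ab)$. If $w_k\le\delta$, the $k$-th term is $\frac12(D_k^2+D_{k+1}^2-z_k^2)+O(w_k^3)$. Otherwise it is $O(\delta^2)$. Both errors are $O(e_k)$, so
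$$A:=\sum_k\mathbb E\big[z_k^2\mathbf 1\{w_k\le\delta\}\big]\le4\Lambda+o(1).\tag{6}$$

**Step 2: a quadratic functional.** Let $N_k(s)$ count the players at level $k$ whose rate exceeds $s$, with $N_k=0$ for $k\notin[L]$. Then $n_k(s)=N_k(s)-N_k(s+\delta)$ counts those in the *band* $(s,s+\delta]$. Set $W=\lfloor\delta L/(2\Gamma)\rfloor$. For $s$ in the support of $\omega$, the band holds at least $2W$ players.

For a finitely supported sequence $x$ on $\mathbb Z$, write $\nabla x_k=x_{k+1}-x_k$ and define
$$K(l)=\frac2{W(W+1)}\sum_{h=1}^W(h-|l|)_+,$$
$$\mathcal E(x)=\langle\nabla x,K*\nabla x\rangle=\frac2{W(W+1)}\sum_{h=1}^W\sum_{k\in\mathbb Z}(x_{k+h}-x_k)^2 .$$
Let $\chi(s)=K*\nabla n(s)$. The numbers $\lambda_l=K(l)-K(l+1)$, for $l\ge0$, lie in $[0,2/(W+1)]$ and sum to $1$. We have
$$\chi_k=\sum_{l\ge0}\lambda_l(n_{k+1+l}-n_{k-l}),\qquad\chi_k-\chi_{k-1}=\frac2{W(W+1)}\sum_{0<|h|\le W}(n_{k+h}-n_k).\tag{7}$$
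Since $n_k\in\{0,1,2\}$, it follows that
$$|\chi_k|\le2,\qquad|\chi_k-\chi_{k-1}|\le8/W,\qquad\sum_k|\chi_k-\chi_{k-1}|\le2\mathcal E(n).\tag{8}$$

Let $j_k$ be the net number of players of the band who move from level $k+1$ to level $k$ in one iteration. Writing $r_k=r(\rho_k,\rho_{k+1})$, we have $\mathbb E[j_k\mid\sigma]=\frac12r_*r_k\nabla n_k$ for $k\in[L-1]$. The iteration adds $j_k-j_{k-1}$ to $n_k$, so it changes $\langle n,K*n\rangle$ by $-2\sum_kj_k\chi_k+\mathcal E(j)$. By stationarity,
$$\mathbb E\sum_{k=1}^{L-1}r_k\chi_k\nabla n_k=\mathbb E\,\mathcal E(j)/r_* .$$

Now $0\le\mathcal E(j)\le\frac8W\sum_kj_k^2$ and $|j_k|\le2$. For $j_k$ to be nonzero, $s$ or $s+\delta$ must lie in $J_k$, and a move must occur at boundary $k$, which has conditional probability at most $2r_*$. The integral over $s$ of the right side is therefore $O(W^{-1}\sum_k\mathbb Ew_k)=O(\sqrt L/W)$. Hence
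$$\mathbb E\int\omega(s)\sum_{k=1}^{L-1}\chi_k(s)\,r_k\nabla n_k(s)\,ds=o(1).\tag{9}$$

With $Y_k(s)=(r_k-\bar r(s))\nabla N_k(s)$, we split
$$r_k\nabla n_k(s)=\underbrace{\bar r(s)\nabla n_k(s)+\big(\bar r(s)-\bar r(s+\delta)\big)\nabla N_k(s+\delta)}_{\text{scattering}}+\underbrace{Y_k(s)-Y_k(s+\delta)}_{\text{sorting}}.$$

**Step 3: the scattering part.** First, $\sum_{k=1}^{L-1}\chi_k\nabla n_k\ge\mathcal E(n)-2(n_1+n_L)$, and $\int(n_1+n_L)\,ds\le4\delta$. Next, summation by parts and (8) give $\sum_{k=1}^{L-1}\chi_k\nabla N_k(s+\delta)=O(\mathcal E(n))$. This covers the end terms too, because $\chi$ has finite support. At each $s$ in the support of $\omega$, the scattering part thus contributes at least
$$(\bar r(s)-O(\delta))\,\mathcal E(n)-2(n_1+n_L).$$

To bound $\mathcal E(n)$ below, let $I=\{k:n_k\ge1\}$, so that $|I|\ge W$. If $k$ is the $i$-th largest element of $I$, with $i\le W$, then $k+h\notin I$ for at least $W-i+1$ values $h\in[W]$. The symmetric statement holds for the smallest elements. So for at least $W(W+1)$ pairs $(k,h)$, exactly one of $k$ and $k+h$ lies in $I$. Each such pair has $(n_{k+h}-n_k)^2=4$, unless one of the two entries equals $1$. Therefore
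$$\mathcal E(n)\ge8-\frac{12}W\,\#\{k:n_k=1\}.$$
The integral over $s$ of this count is at most $2\sum_kD_k$, whose mean is $O(\sqrt L)$. The scattering part of (9) is consequently at least
$$8\int\omega\bar r-o(1).\tag{10}$$

**Step 4: the sorting part.** After a change of variable, this part of (9) equals $\sum_k\mathbb E\int U_kY_k$, where
$$U_k(s)=\omega(s)\chi_k(s)-\omega(s-\delta)\chi_k(s-\delta).$$
By (8), on $[\alpha,\beta]$ we have $|U_k(s)|\le4/s+O(\delta)$ and $|U_k(s)-U_{k-1}(s)|=O(1/W)$.

By Assumption 1, $w_k\ge1/(\Gamma L)$, and shifting a band by at most $w_k$ adds or removes $O(Lw_k)$ players. By (7), each of them changes $\chi_k$ by at most $2/W$. Hence $U_k$ varies by $O(w_k/\delta)$ on $J_k$. Note also that $Y_k$ vanishes outside $J_k$ and is $O(w_k)$ on it.

Suppose $w_k\le\delta$. For $s\in J_k$, equation (1) gives
$$r_k-\bar r(s)=-\tfrac12\gamma s_kz_k-\bar r'(s_k)(s-s_k)+O(w_k^2).$$
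Moreover, $\int\nabla N_k=-z_k$ and $\int(s-s_k)\nabla N_k(s)\,ds=\frac14(D_{k+1}^2-D_k^2)$. Thus
$$\int Y_k=\tfrac12\gamma s_kz_k^2+\tfrac14\bar r'(s_k)(D_k^2-D_{k+1}^2)+O(w_k^3),$$
and replacing $U_k$ by its value at any point of $J_k$ costs $O(w_k^3/\delta)$.

Suppose instead $w_k>\delta$. The function $Y_k$ has total variation $O(w_k)$, so
$$\Big|\int U_kY_k\Big|=\Big|\int\omega(s)\chi_k(s)\big(Y_k(s)-Y_k(s+\delta)\big)\,ds\Big|=O(\delta w_k).$$

Set $B_k=\frac14\bar r'(M_k)\min(D_k^2,\delta^2)$. In both cases,
$$\int U_kY_k=\tfrac12\gamma s_kU_k(s_k)\,z_k^2\,\mathbf 1\{w_k\le\delta\}+\big[U_k(M_k)B_k-U_k(M_{k+1})B_{k+1}\big]+O(e_k).$$
By summation by parts, the brackets add up to $O(\delta^2+W^{-1}\sum_kD_k^2)$. With (5), the sorting part of (9) has absolute value at most $2|\gamma|A+o(1)$.

**Conclusion.** Combining this bound with (6), (9) and (10) gives
$$\int\omega\bar r\le|\gamma|\Lambda+o(1).$$
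The left side is bounded away from zero and $\Lambda$ is bounded, so $|\gamma|$ is bounded away from zero for large $L$. Dividing by $|\gamma|$ gives $\liminf\Lambda\ge\int\omega(s)\,sf(s)\,ds$. Finally, let $\omega$ increase to $1/s$ on $(\alpha,\beta)$. ∎

*Proof of Theorem 2.* Every rule satisfies $\bar r(s)\ge(r_{01}+r_{10})s^2(1-s^2)$, so Lemma 5 applies with $f(s)=s(1-s^2)$.

For a one-bit rule, let $r^0,r^1$ be the two values of $r_{uv}$, indexed by the bit that is read. Then $\bar r(s)=r^0(1-s^2)+r^1s^2$ and $|\gamma|=|r^1-r^0|$. Apply Lemma 5 with $f(s)=s$ along the subsequence where $r^1\ge r^0$, and with $f(s)=(1-s^2)/s$ along the other one. LADDER falls in the first case, and Theorem 1 gives the matching upper bound. ∎

### 6.3. Loss of UPSET

Let $P_0$ be the kernel of UPSET without exchanges. It preserves the matching. At an active boundary whose upper and lower couples have products $x$ and $y$, it swaps with probability $\frac12(1-x)y$. On the $L!$ orders of a given matching, it is therefore reversible for the law
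$$g(\sigma)\propto\prod_k\Big(\frac{\rho_k}{1-\rho_k}\Big)^{-k}.$$

When all rates lie in $[1/L,1-1/L]$, staying put and making any single swap have probabilities bounded below in terms of $L$ alone. So there is an integer $t_L\ge1$ such that $t_L$ steps of $P_0$, from any start, are within $L^{-2}$ of $g$ in total variation. We set $\eta_L=1/(t_LL^3)$.

*Proof of Theorem 3.* By Theorem 2, only the upper bound remains. Take $L$ large, and let $\nu$ be a stationary law of UPSET attaining $\Lambda$. The kernel of UPSET is within $L\eta_L$ of $P_0$ in total variation, so $\nu$ is within $L^{-2}$ of $\nu P_0^{t_L}$. Hence $\nu$ is within $2L^{-2}$ of the law that draws the matching from $\nu$ and its order from $g$.

We take expectations under this last law. The expected gap is still $\Lambda$. Since $p$ is constant, Lemma 3 gives, for each fixed bounded $G$,
$$\sum_{k<L}\mathbb E\,\mathcal D_kG=O(1/L).\tag{11}$$

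**Step 1: second moments.** Under $g$, given that levels $k,k+1$ hold two couples with products $x,y$, the first is on top with probability $x(1-y)/(x+y-2xy)$. For every function $F$, telescoping gives
$$\sum_{k<L}\mathbb E_g\frac{(\rho_k-\rho_{k+1})(F(\rho_k)-F(\rho_{k+1}))}{\rho_k+\rho_{k+1}-2\rho_k\rho_{k+1}}=\mathbb E_g[F(\rho_1)-F(\rho_L)].\tag{12}$$
The denominator is at most $1$. Taking $F(x)=x$, we obtain for every matching
$$\sum_k\mathbb E_g(\rho_k-\rho_{k+1})^2\le1.\tag{13}$$

Let $x_k$ be the absolute log-ratio of the two rates at level $k$, and let $y_k=\log(\rho_k/\rho_{k+1})$. The four cross log-ratios at boundary $k$ are $\frac12(y_k\pm x_k\pm x_{k+1})$. For $G=\log^2(a/b)$, this gives
$$2\mathcal D_kG=x_k^2+x_{k+1}^2-y_k^2 .$$
For $G=\log^4(a/b)$, it gives
$$8\mathcal D_kG=7(x_k^4+x_{k+1}^4)-6x_k^2x_{k+1}^2-6y_k^2(x_k^2+x_{k+1}^2)-y_k^4\ \ge\ 3(x_k^4+x_{k+1}^4)-19y_k^4 .$$
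We have $w_k\le x_k+x_{k+1}+|y_k|$ and $|y_k|\le|\rho_k-\rho_{k+1}|/\alpha^2$. By (11),
$$\sum_k\mathbb Ew_k^n=O\Big(\sum_k\mathbb E|\rho_k-\rho_{k+1}|^n+\frac1L\Big)\qquad\text{for }n=2,4.\tag{14}$$
In particular, $\sum_k\mathbb Ew_k^2=O(1)$.

**Step 2: there are no large jumps.** Fix $\tau>0$, and call a matching *good* if $\sum_kD_k^2\le\sqrt L$. By Markov's inequality, the matching is good with probability $1-O(L^{-1/2})$.

In a good matching and for large $L$, every interval $J\subset[\alpha^2,\beta^2]$ of length $\tau$ contains at least $c_\tau L$ of the products $\rho_k$, for some constant $c_\tau>0$. Indeed, the interval $\sqrt J$ has length at least $\tau/2$, so its middle third holds $\Omega(\tau L)$ players. A couple containing one of them has its product in $J$ unless $D_k>\tau/6$, and at most $36\sqrt L/\tau^2$ couples have $D_k>\tau/6$.

Suppose that $|\rho_k-\rho_{k+1}|>3\tau$ for some $k$. Then at least $c_\tau L$ couples have a product between these two values and at distance at least $\tau$ from both. One of them lies at least $c_\tau L/2$ levels away from both $k$ and $k+1$. Whether it lies above or below, there are levels $l<l'$ with $l'-l\ge c_\tau L/2$ and $\rho_{l'}\ge\rho_l+\tau$.

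Transposing the couples at $l$ and $l'$ multiplies $g$ by at least $e^{4\tau(l'-l)}$, because $\log\frac x{1-x}$ has slope at least $4$. By a union bound over $l,l'$, such a jump has probability at most $L^2e^{-2\tau c_\tau L}$ given a good matching. Using (13) both for the smaller increments and for the matchings that are not good, we get
$$\limsup_L\sum_k\mathbb E(\rho_k-\rho_{k+1})^4\le9\tau^2 .$$
As $\tau$ is arbitrary, (14) gives $\sum_k\mathbb Ew_k^4\to0$. By Cauchy–Schwarz, $\sum_k\mathbb Ew_k^3\to0$ and $\mathbb E[D_1^2+D_L^2]\to0$.

**Step 3: the constant.** Take $F(x)=-(1-x)^2$ in (12). By (1), the $k$-th fraction is
$$\frac{(\rho_k-\rho_{k+1})^2(2-\rho_k-\rho_{k+1})}{\rho_k+\rho_{k+1}-2\rho_k\rho_{k+1}}=z_k^2+O(w_k^3).$$
Hence
$$\limsup_L\sum_k\mathbb Ez_k^2\le(1-\alpha^2)^2-(1-\beta^2)^2=4\int_\alpha^\beta s(1-s^2)\,ds .$$
Finally, Lemma 1 and (11) with $G=(a-b)^2$ give
$$4\Lambda\le2\sum_k\mathbb ED_k^2=\sum_k\mathbb Ez_k^2+\mathbb E[D_1^2+D_L^2]+O(1/L),$$
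which concludes the proof. ∎

## 7. Conclusion

An ordered matching is enough memory to pair any number of players to within half a game per iteration of the optimum, and no one-bit rule has a better guarantee. In large regular populations, the best local rule loses exactly $\int_\alpha^\beta s(1-s^2)\,ds$.

Three questions remain open. Over all instances, regular or not, we only place the optimal constant for local rules between $1/4$ and $1/2$. Our exchange probability $\eta_L$ is very small, so we have no useful finite-time bound for UPSET. Lastly, the lower bound concerns rules that use the same table at every boundary, and it does not cover level-dependent or long-range rules.
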